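\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\ea}{\varepsilon_{\mathrm{app}}}
\newcommand{\es}{\varepsilon_{\mathrm{stat}}}
\newcommand{\cc}{\chi_{\mathrm c}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Sample Complexity of Policy Optimization for\\ Average-Reward MDPs with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arda and Eryilmaz showed that policy mirror descent (PMD) with a $d$-dimensional linear critic finds an $\varepsilon$-optimal policy of an ergodic average-reward Markov decision process (MDP) from $\widetilde O(d\,\tm^3\,\bar\chi(\bar\chi^2C_++C_\star)/\varepsilon^2)$ transitions of one trajectory, to leading order. Here $\bar\chi$, $C_+$ and $C_\star$ are mismatch coefficients. Under a weakening of their assumptions, we reduce this to $\widetilde O(d\,\tm^2\,\cc/\varepsilon^2)$ with $\cc\le\bar\chi$, and we remove $\bar\chi$ and $C_+$ from the approximation floor. When the action values are exactly linear, a second method needs $\widetilde O(d^2\,\tm\,\cc^3/\varepsilon^2)$ transitions to leading order, without any Bellman completeness. We also prove that every algorithm needs $\Omega(d\,\tm\min\{d,\tm\}/\varepsilon^2)$ transitions when $\cc=1$, even with two actions and a generative model. At high accuracy, these bounds determine the joint dependence on $d$, $\tm$ and $\varepsilon$ up to logarithmic factors.
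\end{abstract}

\section{Introduction}
In average-reward reinforcement learning, an action keeps influencing costs for about one mixing time $\tm$. A policy optimization method must assign credit across this window, and the number of transitions it needs grows with the window's length. With linear function approximation (LFA) and a single trajectory, the sharpest dependence we know of is due to Arda and Eryilmaz~\cite[Theorem~5.10]{AE}. They show that policy mirror descent (PMD) reaches suboptimality $\varepsilon$ after
\begin{equation}\label{eq:AE}
\widetilde O\Bigl(\frac{d\,\tm^3\,\bar\chi\,\Gamma^2}{\varepsilon^2}+\frac{L^2}{\mu}\,\tm\,\bar\chi\Bigr),
\qquad \Gamma:=\bar\chi\sqrt{C_+}+\sqrt{C_\star},
\end{equation}
transitions, provided that $\varepsilon\ge8\Gamma\ea$. Here $\ea$ is the approximation error and $L^2/\mu$ is a condition number of the features. They also prove that estimating the action values to accuracy $\varepsilon$ takes $\Omega(d\,\tm^3/\varepsilon^2)$ transitions.

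That lower bound does not apply to finding a good policy, for three reasons. First, a policy update depends only on differences between actions in the same state, and these are cheaper to estimate than the values. Second, the errors of a nearly unbiased critic cancel across iterations. Third, a learner can hold a deviation from its policy fixed for a long time, so that the effects of many actions add up. We exploit all three and show that no further saving in $d$ or $\tm$ is possible under our assumptions.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Second-order master recursion.} We give a recursion for PMD in which the critic's bias enters at first order and its mean-squared error is multiplied by the step size (Lemma~\ref{lem:master}).
\item \textbf{Quadratic mixing dependence.} With a critic that uses every action in a window, PMD needs $\widetilde O(d\,\tm^2\cc/\varepsilon^2)$ transitions to leading order, for every $\varepsilon\ge8\sqrt{C_\star}\,\ea$ (Theorem~\ref{thm:main}). The same critic also saves a factor $\tm$ for the last iterate of the actor of~\cite{AE} (Corollary~\ref{cor:last}).
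\item \textbf{Linear mixing dependence.} When $\ea=0$, executing $\widetilde O(d)$ probe policies per iteration gives $\widetilde O(d^2\tm\cc^3/\varepsilon^2)$ to leading order (Theorem~\ref{thm:probe}).
\item \textbf{Matching lower bound.} Every algorithm needs $\Omega(d\,\tm\min\{d,\tm\}/\varepsilon^2)$ transitions to find an $\varepsilon$-optimal policy (Theorem~\ref{thm:lower}). This identifies the minimax rate (Corollary~\ref{cor:minimax}).
\end{itemize}

\section{Related work}
Table~\ref{tab} compares our bounds with those of~\cite{AE} and of Li, Wu and Lan~\cite{LWL}. Wei et al.~\cite{Wei} obtain square-root regret under mixing and linear action values. Ganesh et al.~\cite{GMA} obtain an $\varepsilon^{-2}$ rate for general policy classes under a uniform lower bound on the Fisher matrix. We do not assume such a bound, which fails for log-linear policies as they become deterministic. For discounted parametric problems, Cesani et al.~\cite{CPR} prove upper and lower bounds that agree in $\varepsilon$ but not in the horizon. In the tabular case, the minimax rate with a generative model is $|\mathcal S||\mathcal A|\tm/\varepsilon^2$~\cite{WBG}; see~\cite{ZC} for model-free methods and~\cite{LRA} for a single trajectory.

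Several of our tools have earlier sources.
\begin{itemize}[leftmargin=*]
\item Our first critic is an average-reward variant of the episodic natural actor-critic of Peters and Schaal~\cite{PS}. The orthogonality of scores along a trajectory is a familiar way to bound gradient variance~\cite{YGL}.
\item The master recursion combines the regret argument of~\cite{AKLM} with a likelihood-ratio minorization in the spirit of~\cite{DH}. Bias and variance are also treated separately in~\cite{LWL,MA,GMA}.
\item We amplify confidence by the selection rules of~\cite{HS,GL}.
\item The probing method borrows random directions from linear Thompson sampling~\cite{AG} and fixed-design confidence intervals from linear bandits~\cite{LS}. Switching actions only when confident is an idea used in~\cite{WGKS}.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Single-trajectory sample complexity under LFA, up to logarithmic factors. The first row is as reported in~\cite{AE}, omits instance constants, and holds in expectation. The other upper bounds hold with high probability. We have $\kappa\le L^2/\mu$ and $\cc\le\bar\chi$ (Section~\ref{sec:setup}).}\label{tab}
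\begin{tabular}{@{}lllll@{}}
\toprule
Result & Leading term & Lower-order term & Requirement & Iterate\\
\midrule
Li et al.~\cite{LWL} & $|\mathcal S||\mathcal A|\,\tm^5/\varepsilon^2$ & & & random\\
Arda--Eryilmaz~\cite{AE} & $d\,\tm^3\bar\chi\Gamma^2/\varepsilon^2$ & $(L^2/\mu)\,\tm\bar\chi$ & $\varepsilon\ge8\Gamma\ea$ & last\\
\textbf{Corollary~\ref{cor:last}} & $d\,\tm^2\bar\chi\Gamma^2/\varepsilon^2$ & $\kappa\,\tm^2\bar\chi$ & $\varepsilon\ge8\Gamma\ea$ & last\\
\textbf{Theorem~\ref{thm:main}} & $d\,\tm^2\cc/\varepsilon^2$ & $\kappa\,\tm^2(\sqrt\kappa\,\tm+\cc)/\varepsilon$ & $\varepsilon\ge8\sqrt{C_\star}\ea$ & selected\\
\textbf{Theorem~\ref{thm:probe}} & $d^2\,\tm\cc^3/\varepsilon^2$ & $d^2\kappa\,\tm^3\cc$ & $\ea=0$ & last\\
\midrule
\emph{Lower bound} & $d\,\tm\min\{d,\tm\}/\varepsilon^2$ & & $\ea=0,\ \cc=1$ & any\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setup and preliminaries}\label{sec:setup}
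Let $(\mathcal S,\mathcal A,P,c)$ be a finite MDP with costs in $[0,1]$, and write $x=(s,a)$.

\begin{assumption}[Ergodicity]\label{as:erg}
Every stationary policy $\pi$ induces an irreducible and aperiodic kernel $P_\pi$.
\end{assumption}

This assumption is in force throughout. Let $d^\pi$ be the stationary law of $P_\pi$, and let $\nu^\pi(s,a):=d^\pi(s)\pi(a\mid s)$, $\rho(\pi):=\E_{\nu^\pi}[c]$ and $\|f\|_\pi^2:=\E_{\nu^\pi}[f^2]$. Fix an optimal policy $\pi^\star$, with laws $d^\star$ and $\nu^\star$, and set $\Delta(\pi):=\rho(\pi)-\rho(\pi^\star)$. By \cite[Lemma~4.5]{AE}, some integer $\tm$ bounds the $1/4$-mixing time of every policy, and then
\begin{equation}\label{eq:mix}
\|\mu_0P_\pi^k-d^\pi\|_{\mathrm{TV}}\le2^{-\lfloor k/\tm\rfloor}\qquad\text{for all }\mu_0,\ \pi,\ k.
\end{equation}
Define $Q_j^\pi(x):=\sum_{k<j}\E_\pi[c(x_k)-\rho(\pi)\mid x_0=x]$ and $Q^\pi:=\lim_jQ^\pi_j$. The state value is $h^\pi(s):=\E_{a\sim\pi_s}Q^\pi(s,a)$, and the advantage is $A^\pi:=Q^\pi-h^\pi$. The performance difference identity \cite[Fact~3.3]{AE} reads
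\begin{equation}\label{eq:pdl}
\rho(\pi')-\rho(\pi)=\E_{\nu^{\pi'}}[A^\pi].
\end{equation}

Our algorithms use an integer $\ell\ge6$ of logarithmic size. We put $H:=\ell\,\tm+1$ and $\zeta:=2\tm2^{-\ell}$. Summing~\eqref{eq:mix} gives
\begin{equation}\label{eq:Qb}
\|Q^\pi\|_\infty\le3\tm,\qquad\|h^\pi\|_\infty\le2\tm,\qquad\|Q_j^\pi-Q^\pi\|_\infty\le\zeta\quad(j\ge H).
\end{equation}
A \emph{burn-in} follows a policy for $H$ transitions. A \emph{draw} from $\pi$ is the state--action pair observed after a burn-in under $\pi$. In the \emph{ideal model}, each burn-in ends in a fresh state from $d^\pi$. Replacing the burn-ins one at a time and using~\eqref{eq:mix} gives the following.

\begin{fact}[Coupling]\label{fact:couple}
If an adaptive procedure uses $N$ burn-ins and discards the data inside them, then the law of its recorded data is within $N2^{-\ell}$ in total variation of its law in the ideal model.
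\end{fact}

\subsection{Features and distribution mismatch}
The learner knows features $\phi_x\in\mathbb R^d$. For a policy $\pi$, which we often drop from the notation, let
\[
\psi_{s,a}:=\phi_{s,a}-\E_{a'\sim\pi_s}\phi_{s,a'},\qquad\Sigma:=\E_{\nu^\pi}[\phi\phi^\top],\qquad F:=\E_{\nu^\pi}[\psi\psi^\top].
\]
We write $\|v\|_\Sigma^2:=v^\top\Sigma v$, and likewise for other matrices. As in~\cite{AE}, the next assumptions are needed only along the run of the algorithm under study, almost surely. The algorithms are given the constants.

\begin{assumption}[Approximation error]\label{as:app}
Every iterate $\pi$ satisfies $\min_w\|\phi^\top w-Q^\pi\|_\pi\le\ea$.
\end{assumption}

\begin{assumption}[Leverage]\label{as:lev}
Every iterate satisfies $\Sigma\succ0$ and $\max_x\|\phi_x\|_{\Sigma^{-1}}^2\le\kappa$.
\end{assumption}

Assumption~\ref{as:lev} implies $d\le\kappa$ and $\|\psi_x\|_{\Sigma^{-1}}\le2\sqrt\kappa$. The conditions $\|\phi_x\|_2\le L$ and $\Sigma\succeq\mu I$ of~\cite{AE} give it with $\kappa=L^2/\mu$.

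The coefficients in~\eqref{eq:AE} are bounds over the iterates $\pi^t$:
\[
\|d^\star/d^{\pi^t}\|_\infty\le\bar\chi,\qquad\|\nu^{\pi^{t+1}}/\nu^{\pi^t}\|_{\pi^t}^2\le C_+,\qquad\|\nu^\star/\nu^{\pi^t}\|_{\pi^t}^2\le C_\star.
\]
We use a coarser version of the first. Call $s$ and $s'$ equivalent if $\phi_{s,a}-\phi_{s,a'}=\phi_{s',a}-\phi_{s',a'}$ for all $a,a'$. The equivalence classes are \emph{contexts}, and $n_{\mathrm c}\le|\mathcal S|$ is their number. A function or policy is \emph{contextual} if it depends on the state only through its context. Log-linear policies are contextual, and $\psi$ is contextual whenever $\pi$ is.

\begin{assumption}[Context mismatch]\label{as:mis}
Every policy $\pi$ that the algorithm executes or returns satisfies $d^\star(\mathcal C)\le\cc\,d^\pi(\mathcal C)$ for all contexts $\mathcal C$.
\end{assumption}

A statewise bound $\bar\chi$ on these policies gives Assumption~\ref{as:mis} with $\cc=\bar\chi$. The best $\cc$ can be exponentially smaller (Remark~\ref{rem:lower}). We use the assumption only through
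\begin{equation}\label{eq:com}
\E_{d^\star}[g]\le\cc\,\E_{d^\pi}[g]\qquad\text{for every contextual }g\ge0.
\end{equation}

\subsection{A second-order master recursion}
PMD in the KL geometry, with critic $\phi^\top w$ and step size $\eta$, is the update
\begin{equation}\label{eq:pmd}
\pi^+(a\mid s)\propto\pi(a\mid s)\exp(-\eta\,\phi_{s,a}^\top w).
\end{equation}
Replacing $\phi$ by $\psi$ does not change it. We track the potential
\[
\Psi(\pi):=\eta^{-1}\,\E_{s\sim d^\star}\mathrm{KL}(\pi^\star_s\,\|\,\pi_s)+4\cc\,\Delta(\pi)\ \ge0.
\]

\begin{lemma}[Second-order master recursion]\label{lem:master}
Let $\pi$ be a contextual policy with full support that satisfies~\eqref{eq:com}. Suppose $\eta\le1/(4H)$ and $\eta\|\psi^\top w\|_\infty\le1$, and let $e:=\psi^\top w-A^\pi$. Then
\[
\Psi(\pi^+)\le\Psi(\pi)-\Delta(\pi)+\E_{\nu^\star}[e]+2\cc\,\eta\,\|e\|_\pi^2+8\cc\,\zeta.
\]
\end{lemma}

The term $\E_{\nu^\star}[e]$ is linear in the error, so centered noise does not contribute to its expectation. The noise costs only $2\cc\eta\|e\|_\pi^2$, which is measured under the policy that produced the data. As a result, neither $C_+$ nor $C_\star$ enters the sample complexity of Theorem~\ref{thm:main}.

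\section{Analysis with an on-policy critic}\label{sec:onpolicy}
\subsection{A nearly unbiased critic}\label{sec:critic}
\paragraph{Obstacle 1: one label per rollout.} The critic of~\cite{AE} spends about $\tm$ transitions to label one pair, and the label has variance about $\tm^2$.

\emph{Our approach: one label for a window of actions.} A \emph{block} is a burn-in followed by $4H$ recorded pairs $x_0,\dots,x_{4H-1}$. With $g_0:=\phi_{x_0}$ and $g_k:=\psi_{x_k}$ for $1\le k\le H$, we compute
\[
Z:=\sum_{k=0}^Hg_k,\qquad G:=\sum_{k=0}^Hg_kg_k^\top,\qquad Y:=\sum_{j=0}^{2H-1}c(x_j)-\sum_{j=2H}^{4H-1}c(x_j).
\]
The vectors $g_1,\dots,g_H$ are martingale differences. In the ideal model, therefore, $\E[ZZ^\top]=\E[G]=M:=\Sigma+HF$, and a block carries $H$ observations' worth of information about advantages. The term $g_0$ keeps $M$ invertible when $F$ degenerates. The critic's target is
\begin{equation}\label{eq:target}
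w^\circ:=\operatorname*{arg\,min}_w\ \|\phi^\top w-Q^\pi\|_\pi^2+H\,\|\psi^\top w-A^\pi\|_\pi^2.
\end{equation}

\paragraph{Obstacle 2: bias from matrix inversion.} Inverting an empirical covariance introduces a bias that does not average out over iterations.

\emph{Our approach: refinement on fresh batches.} Collect batches $j=0,\dots,\ell$ of $m$ blocks each, which takes $5H(\ell+1)m$ transitions. Let $\bar G_j$ and $\bar b_j$ be the averages of $G$ and $ZY$ over batch $j$. With $\dagger$ denoting the pseudoinverse, the critic returns $w:=v_\ell$, where
\begin{equation}\label{eq:refine}
v_0:=0,\qquad v_j:=v_{j-1}+\bar G_0^\dagger\,(\bar b_j-\bar G_jv_{j-1}).
\end{equation}

\begin{lemma}[Block critic]\label{lem:critic}
Let $\pi$ satisfy the bounds of Assumptions~\ref{as:app} and~\ref{as:lev} with $\ea\le1$. Suppose $m\ge300\kappa H\ell$ and $\omega:=m^32^{-\ell}\le1$. Then $\|\psi^\top w^\circ-A^\pi\|_\pi\le\ea$. Moreover, from any starting state there is an event $E$, on an extension of the probability space, with $\Pr(E^c)\le\omega$ and the following properties, where $\widehat w:=w\one_E$.
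\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item On $E$, $\frac45M\preceq\bar G_0\preceq\frac65M$ and $\|\psi^\top w\|_\infty\le14\sqrt\kappa H$.
\item $\|\psi^\top(\E\widehat w-w^\circ)\|_\infty\le\omega$.
\item $\E[\|w-w^\circ\|_M^2\one_E]\le297H^2(\ell d+\kappa\ea^2)/m$.
\item $\E\|\psi^\top\widehat w-A^\pi\|_\pi^2\le600\,\ell dH/m+3\ea^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[High-probability critic]\label{lem:boost}
Let $\pi$ be as in Lemma~\ref{lem:critic}, let $\es>0$ with $\es\ge\ea$, and let $\delta\in(0,1)$. Set $m:=\lceil38400H\ell(\kappa+d/\es^2)\rceil$ and suppose $m^32^{-\ell}\le\delta/8$. From $\lceil8\log(2/\delta)\rceil$ runs of the block critic, one can compute $w$ and $\widehat M$ such that, with probability at least $1-\delta$,
\[
\|w-w^\circ\|_M\le\sqrt H\,\es,\qquad\|\psi^\top w-A^\pi\|_\pi\le\es+\ea,\qquad\tfrac45M\preceq\widehat M\preceq\tfrac65M.
\]
This takes $\widetilde O(\tm^2(\kappa+d/\es^2))$ transitions.
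\end{lemma}

Here and below, $\widetilde O$ hides powers of $\ell$ and of logarithms of the parameters. A logarithm of $n_{\mathrm c}$ is hidden only in Section~\ref{sec:real}.

\subsection{Sample complexity}
Our first algorithm starts from the uniform policy, runs~\eqref{eq:pmd} with a constant step size and the block critic, and keeps a uniformly random iterate. It does this $\lceil\log_2(2/\delta)\rceil$ times and returns the kept policy with the lowest estimated cost. Appendix~\ref{ap:main} gives the parameters.

\begin{theorem}[Quadratic mixing dependence]\label{thm:main}
Suppose Assumptions~\ref{as:app}--\ref{as:mis} hold, and let $\varepsilon,\delta\in(0,1)$. If $\ea>0$, suppose also that $\varepsilon\ge8\sqrt{C_\star}\,\ea$. With probability at least $1-\delta$, the algorithm returns a log-linear policy $\widehat\pi$ with $\Delta(\widehat\pi)\le\varepsilon$. It uses
\[
N=\widetilde O\Bigl(\frac{d\,\tm^2\,\cc}{\varepsilon^2}+\frac{\kappa\,\tm^2\,(\sqrt\kappa\,\tm+\cc)}{\varepsilon}\Bigr)
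\]
transitions of a single trajectory.
\end{theorem}

The leading term is smaller than that of~\eqref{eq:AE} by a factor of at least $\tm\Gamma^2$, and the approximation floor drops from $8\Gamma\ea$ to $8\sqrt{C_\star}\ea$. In exchange, the lower-order term is larger and the output is a selected iterate. The factor $\tm$ can also be saved while keeping the last iterate and an arbitrary Bregman geometry.

\begin{corollary}[Last iterate]\label{cor:last}
Keep the hypotheses and the actor of \cite[Theorem~5.10]{AE}, and use the critic of Lemma~\ref{lem:boost}. With probability at least $1-\delta$, the last iterate is $\varepsilon$-optimal after $\widetilde O(d\,\tm^2\bar\chi\Gamma^2/\varepsilon^2+\kappa\,\tm^2\bar\chi)$ transitions.
\end{corollary}

\begin{remark}
These results are consistent with the cubic lower bound of \cite[Proposition~5.9]{AE}, which concerns the error in $\|\cdot\|_\Sigma$. Lemma~\ref{lem:boost} guarantees only $\sqrt H\es$ in that norm. It guarantees $\es$ in $\|\cdot\|_F$, which is all that the actor needs.
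\end{remark}

\section{Analysis in the realizable setting}\label{sec:real}
We now take $\ea=0$. An iterate $\pi$ with full support then has $A^\pi=\psi^\top w^\circ$ at every pair, and~\eqref{eq:pdl} becomes
\[
\rho(\pi')-\rho(\pi)=\E_{\nu^{\pi'}}[\psi]^\top w^\circ.
\]
Executing any policy $\pi'$ therefore gives one linear measurement of $w^\circ$. A draw costs about $\tm$ transitions, and its noise is of constant size as long as $\pi'$ avoids switching to actions with large advantages.

\subsection{Linear convergence with probe policies}
One iteration maps a contextual policy $\pi$ with full support to another such policy $\pi^+$. It uses $J:=200d\ell$ probes and a sample size $n$. Ties are broken by a fixed order on $\mathcal A$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Pilot.} Apply Lemma~\ref{lem:boost} with $\es^2=H/n$ to obtain $w_0$ and $\widehat M$. Set $V_0:=\widehat M/(2H^2)$ and $\mathcal U:=\{x:|\psi_x^\top w_0|\le1\}$. If $V_0$ is singular, return $\pi$.
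\item \textbf{Design.} For $j=1,\dots,J$, sample $z_j\sim N(0,I_d)$ and put $v_j:=V_{j-1}^{-1/2}z_j$. At state $s$, the probe $\pi_j'$ plays the action maximizing $\psi_{s,a}^\top v_j$ over $(s,a)\in\mathcal U$ if some such value is positive, and otherwise follows $\pi$. Let $\bar\psi_j(s):=\sum_a\pi_j'(a\mid s)\psi_{s,a}$. Let $\tilde u_j$ be the average of $\bar\psi_j$ over $n$ draws from $\pi'_j$, and set $V_j:=V_{j-1}+\tilde u_j\tilde u_j^\top$.
\item \textbf{Estimation.} For each $j$, take $n$ new draws from $\pi_j'$ and $n$ new draws from $\pi$. Let $\hat u_j$ be the average of $\bar\psi_j$ over the first set. Let $y_j$ be the average cost of the first set minus that of the second. With $V:=V_J$, put
\[
w:=w_0+V^{-1}\sum_j\tilde u_j\,(y_j-\hat u_j^\top w_0).
\]
\item \textbf{Improvement.} With $\beta:=6\sqrt{\ell/n}$, define $\tilde A(x):=\psi_x^\top w+\beta\|\psi_x\|_{V^{-1}}$ for $x\in\mathcal U$, and $\tilde A(x):=\psi_x^\top w_0+\frac12$ otherwise. If $\min_a\tilde A(s,a)<0$, let $\pi_s^+$ be the equal mixture of $\pi_s$ and the minimizing action. Otherwise let $\pi_s^+:=\pi_s$.
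\end{enumerate}

\begin{lemma}[One probing iteration]\label{lem:probe}
Suppose Assumptions~\ref{as:app}--\ref{as:mis} hold with $\ea=0$, and $40\ell J\kappa H^2\le n\le2^\ell$. Condition on a pilot that satisfies the conclusions of Lemma~\ref{lem:boost}. With probability at least $1-4(Jn+n_{\mathrm c}|\mathcal A|)2^{-\ell}$,
\[
\Delta(\pi^+)\le\Bigl(1-\frac1{6\cc}\Bigr)\Delta(\pi)+528\sqrt{d\ell/n}.
\]
\end{lemma}

\subsection{Sample complexity}
\begin{theorem}[Linear mixing dependence]\label{thm:probe}
Suppose Assumptions~\ref{as:app}--\ref{as:mis} hold with $\ea=0$, and let $\varepsilon,\delta\in(0,1)$. Run $T:=\lceil6\cc\log(2/\varepsilon)\rceil$ probing iterations from the uniform policy, with the parameters of Appendix~\ref{ap:probe}. With probability at least $1-\delta$, the last iterate is $\varepsilon$-optimal. The method uses
\[
N=\widetilde O\Bigl(\frac{d^2\,\tm\,\cc^3}{\varepsilon^2}+d^2\kappa\,\tm^3\,\cc\Bigr)
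\]
transitions of a single trajectory.
\end{theorem}

In this theorem, Assumption~\ref{as:mis} must cover the probes as well as the iterates. Realizability and leverage are needed only at the iterates. We next show that the better of our two rates is optimal.

\begin{theorem}[Lower bound for policy optimization]\label{thm:lower}
Let $d\ge5$ and $\tau\ge2$ be integers, and let $0<\varepsilon\le1/1536$. Let $\mathcal M(d,\tau)$ be the class of ergodic two-action problems such that:
\begin{itemize}[itemsep=1pt]
\item $\tm\le2\tau$, and the feature dimension and the number of contexts are at most $d$;
\item every contextual policy satisfies the bounds of Assumptions~\ref{as:app}--\ref{as:mis} with $\ea=0$, $\kappa=88(d+\tau)$ and $\cc=1$.
\end{itemize}
Any adaptive generative-model algorithm that returns an $\varepsilon$-optimal stationary policy with probability at least $2/3$ on every member needs a budget of
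\[
N=\Omega\bigl(d\,\tau\min\{d,\tau\}/\varepsilon^2\bigr)
\]
transitions.
\end{theorem}

A generative model can simulate a trajectory. Applying Theorem~\ref{thm:main} when $d\ge\tau$ and Theorem~\ref{thm:probe} when $d<\tau$ therefore gives the following. The restriction on $\varepsilon$ makes the leading terms dominate.

\begin{corollary}[Minimax rate]\label{cor:minimax}
For $\varepsilon\le\min\{1/1536,\ 1/(\tau\sqrt{d+\tau})\}$, the minimax sample complexity of $\mathcal M(d,\tau)$ is $\widetilde\Theta(d\,\tau\min\{d,\tau\}/\varepsilon^2)$, both on a single trajectory and with a generative model.
\end{corollary}

\begin{remark}\label{rem:lower}
The hard instances store their last $n=\Theta(\min\{d,\tau\})$ decisions in the state. Their statewise mismatch at the uniform policy is at least $(3/2)^n$, so~\eqref{eq:AE} is exponentially large on them. For the same reason, Theorem~\ref{thm:lower} does not rule out a bound of the form $d\,\tm\,\mathrm{poly}(\bar\chi)/\varepsilon^2$.
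\end{remark}

\section{Conclusion}
With linear action values, finding a good policy is cheaper than estimating those values. At high accuracy and constant context mismatch, its cost is $d\,\tm\min\{d,\tm\}/\varepsilon^2$ up to logarithmic factors, compared with $d\,\tm^3/\varepsilon^2$ for estimation. We have not determined the optimal dependence on the mismatch or the optimal lower-order terms. It is also open whether linear mixing dependence is attainable under on-policy approximation error.

\appendix
\section*{Supplementary Material}
\paragraph{Organization.} Appendix~\ref{ap:master} proves the master recursion, Appendix~\ref{ap:onpolicy} the results of Section~\ref{sec:onpolicy}, and Appendix~\ref{ap:real} those of Section~\ref{sec:real}.

\section{Proof of Lemma~\ref{lem:master} (Second-order master recursion)}\label{ap:master}
Let $f:=\psi^\top w$ and $\Lambda(s):=\log\E_{a\sim\pi_s}\exp(-\eta f(s,a))$, so that $\log(\pi^+/\pi)=-\eta f-\Lambda$. The function $f$ has mean zero under each $\pi_s$. Jensen's inequality and $\exp(y)\le1+y+y^2$ for $y\le1$ give
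\begin{equation}\label{eq:Lam}
0\le\Lambda(s)\le\eta^2\,\E_{a\sim\pi_s}f(s,a)^2.
\end{equation}

\paragraph{The divergence term.} By~\eqref{eq:pdl}, $\E_{\nu^\star}[A^\pi]=-\Delta(\pi)$. Since $\Lambda$ is contextual, \eqref{eq:com} and~\eqref{eq:Lam} show that the first term of $\Psi$ increases by
\begin{equation}\label{eq:div}
\E_{\nu^\star}[f]+\eta^{-1}\E_{d^\star}[\Lambda]\le-\Delta(\pi)+\E_{\nu^\star}[e]+\cc\eta\|f\|_\pi^2.
\end{equation}

\paragraph{The cost term.} Let $x_0,\dots,x_{H-1}$ be a stationary trajectory of $\pi$, and let $S:=\sum_{k<H}(\eta f(x_k)+\Lambda(s_k))$. Then $\exp(-S)$ is the likelihood ratio of a trajectory of $\pi^+$ started from $d^\pi$. By~\eqref{eq:mix} and $c\le1$,
\[
1-\rho(\pi^+)+\zeta\ge\E\bigl[\exp(-S)(1-c(x_{H-1}))\bigr]\ge\E\bigl[(1-S)(1-c(x_{H-1}))\bigr].
\]
Stationarity and $\E f(x_k)=0$ give $\sum_{k<H}\E[f(x_k)(c(x_{H-1})-1)]=\E_{\nu^\pi}[fQ_H^\pi]$. By~\eqref{eq:Lam}, the terms involving $\Lambda$ subtract at most $H\eta^2\|f\|_\pi^2$. By~\eqref{eq:Qb} and $\eta|f|\le1$, we also have $\eta\E_{\nu^\pi}[fQ_H^\pi]\ge\eta\E_{\nu^\pi}[fA^\pi]-\zeta$. Hence
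\begin{equation}\label{eq:desc}
\rho(\pi^+)-\rho(\pi)\le-\eta\E_{\nu^\pi}[fA^\pi]+H\eta^2\|f\|_\pi^2+2\zeta\le-\frac\eta4\|f\|_\pi^2+\frac\eta2\|e\|_\pi^2+2\zeta.
\end{equation}
The last step uses $2\E_{\nu^\pi}[fA^\pi]\ge\|f\|_\pi^2-\|e\|_\pi^2$ and $H\eta\le1/4$. Adding $4\cc$ times~\eqref{eq:desc} to~\eqref{eq:div} proves the lemma. \qed

\section{Proofs for the on-policy critic}\label{ap:onpolicy}
\subsection{Proof of Lemma~\ref{lem:critic} (Block critic)}
Steps 1--5 take place in the ideal model, where the blocks are i.i.d.\ and stationary. We often use $H\ge\max\{6\tm,\ell+1\}$, $m\ge1800\kappa H$ and $2^\ell\ge m^3$.

Within a block, let $\mathcal F_k:=\sigma(x_0,\dots,x_k)$, $q_0:=Q^\pi(x_0)$, and $q_k:=A^\pi(x_k)$ for $1\le k\le H$. With sums over $0\le k\le H$, define
\[
r_k:=g_k^\top w^\circ-q_k,\qquad U:=\sum_kq_k^2,\qquad X:=\sum_k\|g_k\|_{M^{-1}}^2,\qquad\xi:=ZY-Gw^\circ.
\]
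Since $M\succeq\Sigma$, we have $X\le5\kappa H$ and $\|Z\|_{M^{-1}}\le3\sqrt\kappa H$. Also $\E X=\E\|Z\|_{M^{-1}}^2=d$ and $|Y|\le2H$.

\paragraph{Step 1: Moments of $U$.} By the Bellman equation, the variables
\[
Q^\pi(x_j)-\E[Q^\pi(x_j)\mid\mathcal F_{j-1}]=Q^\pi(x_j)-Q^\pi(x_{j-1})+c(x_{j-1})-\rho(\pi)
\]
are martingale differences. Their sum over $k<j\le H$ is at most $6\tm+H\le2H$ in absolute value. By the law of total variance, the conditional variance of the $j$-th difference is at least $\E[q_j^2\mid\mathcal F_{j-1}]$. Together with $|q_k|\le H$, this gives $\E[\sum_{j\ge k}q_j^2\mid\mathcal F_k]\le5H^2$.

As in Kac's moment formula, we write $U^p\le p!\sum_{k_1\le\dots\le k_p}q_{k_1}^2\cdots q_{k_p}^2$ and condition successively on $\mathcal F_{k_{p-1}},\dots,\mathcal F_{k_1}$. The result is
\begin{equation}\label{eq:U}
(\E U^p)^{1/p}\le5pH^2\qquad\text{for all integers }p\ge1.
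\end{equation}

\paragraph{Step 2: The target.} Let $w^\star$ minimize the first term of~\eqref{eq:target}. Centering in each state does not increase $\|\cdot\|_\pi$, so $\|\psi^\top w^\star-A^\pi\|_\pi\le\ea$. At $w^\circ$, the first term of~\eqref{eq:target} is no smaller than at $w^\star$, and the total is no larger. Hence
\[
\|\psi^\top w^\circ-A^\pi\|_\pi\le\ea,\qquad\E\sum_kr_k^2\le2H\ea^2.
\]
The normal equation is $Mw^\circ=\E\sum_kg_kq_k$. By Cauchy--Schwarz, $\|w^\circ\|_M\le\sqrt{\E U}\le3H$.

\paragraph{Step 3: The residual.} For $k\le H$,
\[
\E[Y\mid\mathcal F_k]=\sum_{j<k}\bigl(c(x_j)-\rho(\pi)\bigr)+2Q^\pi_{2H-k}(x_k)-Q^\pi_{4H-k}(x_k).
\]
The last two terms together are within $3\zeta$ of $Q^\pi(x_k)$. For $k\ge1$, the vector $g_k$ is orthogonal to every function of $(x_0,\dots,x_{k-1},s_k)$. Thus $u:=\E\xi$ satisfies $|v^\top u|\le3\zeta\sum_k\E|v^\top g_k|\le3\zeta\sqrt{H+1}\,\|v\|_M$ for every $v$, and so
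\[
\|u\|_{M^{-1}}\le H^22^{-\ell}\le H/5.
\]
Almost surely, $\|\xi\|_{M^{-1}}\le6\sqrt\kappa H^2+X\|w^\circ\|_M\le21\kappa H^2$.

For the second moment, write $\xi=ZY-\sum_kg_kq_k-\sum_kg_kr_k$. H\"older's inequality and~\eqref{eq:U} with $p=\ell$ give
\[
\E[XU]\le(5\kappa H)^{1/\ell}d^{1-1/\ell}\cdot5\ell H^2\le10\ell dH^2.
\]
Therefore
\[
\E\|\xi\|_{M^{-1}}^2\le3\Bigl(4H^2d+\E[XU]+\E\Bigl[X\sum_kr_k^2\Bigr]\Bigr)\le\sigma^2:=33H^2(\ell d+\kappa\ea^2).
\]
In particular, $\sigma^2\le33\kappa H^3$.

\paragraph{Step 4: Good batches.} We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tropp}. It states that if $W_i$ are independent centered $d_1\times d_2$ matrices with $\|W_i\|\le b$, and both $\|\sum_i\E W_iW_i^\top\|$ and $\|\sum_i\E W_i^\top W_i\|$ are at most $v$, then
\[
\Pr\Bigl(\Bigl\|\sum_iW_i\Bigr\|\ge y\Bigr)\le(d_1+d_2)\exp\Bigl(-\frac{y^2/2}{v+by/3}\Bigr).
\]
Let $\bar\xi_j$ be the average of $\xi$ over batch $j$. Let $E_j$ be the event that $\frac45M\preceq\bar G_j\preceq\frac65M$ and $\|\bar\xi_j-u\|_{M^{-1}}\le H$. Apply the inequality to $M^{-1/2}GM^{-1/2}-I$ with $(b,v,y)=(5\kappa H,5\kappa Hm,m/5)$, and to $M^{-1/2}(\xi-u)$ with $(b,v,y)=(42\kappa H^2,33\kappa H^3m,mH)$. This gives
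\[
\Pr(E_j^c)\le2d\exp\Bigl(-\frac m{267\kappa H}\Bigr)+(d+1)\exp\Bigl(-\frac m{94\kappa H}\Bigr)\le4d\,2^{-\ell}.
\]

\paragraph{Step 5: The refinement.} On $E':=\bigcap_jE_j$, the errors $e_j:=v_j-w^\circ$ satisfy
\begin{equation}\label{eq:rec}
e_j=\bar G_0^{-1}(\bar G_0-\bar G_j)e_{j-1}+\bar G_0^{-1}\bar\xi_j,\qquad\text{so}\qquad\|e_j\|_M\le\tfrac12\|e_{j-1}\|_M+\tfrac54\|\bar\xi_j\|_{M^{-1}}.
\end{equation}
It follows that $\|e_\ell\|_M\le4H$ and $\|v_\ell\|_M\le7H$ on $E'$. By Minkowski's inequality,
\begin{equation}\label{eq:var}
\bigl(\E[\|e_\ell\|_M^2\one_{E'}]\bigr)^{1/2}\le3H2^{-\ell}+\tfrac52\bigl(\sigma/\sqrt m+H^22^{-\ell}\bigr)\le3\sigma/\sqrt m.
\end{equation}

Each $E_j$ depends only on batch $j$, so the batches remain independent given $E'$. The matrix $\E[\bar G_j\mid E_j]$ lies between $\frac45M$ and $\frac65M$, and $\|\E[\bar\xi_j\mid E_j]-u\|_{M^{-1}}\le42\kappa H^2\Pr(E_j^c)$. Take expectations in the identity of~\eqref{eq:rec} given $E'$ and $\bar G_0$. The conditional means obey the same contraction, so
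\begin{equation}\label{eq:bias}
\|\E[e_\ell\mid E']\|_M\le\bigl(3H+\tfrac52(H^2+168\kappa dH^2)\bigr)2^{-\ell}\le426\kappa^2H^22^{-\ell}.
\end{equation}

\paragraph{Step 6: Back to one trajectory.} Couple the real and ideal blocks maximally, and let $E$ be the event that they agree and $E'$ holds. By Fact~\ref{fact:couple},
\[
\Pr(E^c)\le(\ell+1)(m+4d)2^{-\ell}\le2Hm2^{-\ell}\le\omega.
\]
Since $|\psi_x^\top v|\le2\sqrt\kappa\|v\|_M$, Step 5 gives (i), and~\eqref{eq:var} gives (iii).

The bound $\|v_\ell\|_M\le7H$ on $E'$ gives $\|\E\widehat w-\E[v_\ell\mid E']\|_M\le7H\Pr(E^c)$. With~\eqref{eq:bias}, the left side of (ii) is at most $2\sqrt\kappa\,(426\kappa^2H^2+14H^2m)2^{-\ell}\le\omega$.

Finally, $\|\psi^\top v\|_\pi^2\le\|v\|_M^2/H$ and $\|A^\pi\|_\pi^2\le\E U/H\le5H$. The left side of (iv) is thus at most
\[
594H(\ell d+\kappa\ea^2)/m+2\ea^2+5H\Pr(E^c)\le600\,\ell dH/m+3\ea^2.\tag*{\qed}
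\]

\subsection{Proof of Lemma~\ref{lem:boost} (High-probability critic)}
Make $R:=\lceil8\log(2/\delta)\rceil$ runs, and let $\widehat M$ be the matrix $\bar G_0$ of the first. Around each output, take the smallest $\|\cdot\|_{\widehat M}$-ball that contains more than half of the outputs. Return the output whose ball has the smallest radius.

Call a run accurate if its output is within $r:=\sqrt H\es/4$ of $w^\circ$ in $\|\cdot\|_M$. By Lemma~\ref{lem:critic}(iii) and Markov's inequality, each run is inaccurate with conditional probability at most $16\cdot297/38400+\omega\le1/4$, given the past. By the Azuma--Hoeffding inequality, more than half of the runs are accurate, except with probability $\exp(-R/8)\le\delta/2$. The bounds on $\widehat M$ fail with probability at most $\delta/8$.

Outside these two events, any two accurate outputs are within $2\sqrt{6/5}\,r$ of each other in $\|\cdot\|_{\widehat M}$. The selected ball has at most this radius and contains an accurate output. Hence $\|w-w^\circ\|_M\le2\sqrt{3/2}\,r+r\le4r$. The second conclusion follows from $HF\preceq M$ and $\|\psi^\top w^\circ-A^\pi\|_\pi\le\ea$. \qed

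\subsection{Proof of Theorem~\ref{thm:main} (Quadratic mixing dependence)}\label{ap:main}
\paragraph{Parameters.} Each run makes $T$ updates, with
\[
\eta:=\frac1{14\sqrt\kappa H+4\cc},\qquad T:=\Bigl\lceil\frac{32(1+\log|\mathcal A|)}{\eta\varepsilon}\Bigr\rceil,\qquad m:=\Bigl\lceil300\kappa H\ell+\frac{38400\,\cc\eta\,\ell dH}{\varepsilon}\Bigr\rceil.
\]
Let $\ell\ge6$ be the least integer for which $\omega=m^32^{-\ell}\le\varepsilon/(96T)$. Since $T$ and $m$ are polynomially bounded in $\ell$ and the problem parameters, $\ell$ is logarithmic. Note that $\ea\le\varepsilon/8$, because $C_\star\ge1$.

\paragraph{One run.} Let $E^{(t)}$ and $\widehat w_t$ be the event and the truncated output of Lemma~\ref{lem:critic} at iteration $t$. Put $e_t:=\psi^\top\widehat w_t-A^{\pi^t}$, and let $I_t$ be the indicator of $E^{(0)}\cap\dots\cap E^{(t-1)}$.

By part (i) of that lemma, Lemma~\ref{lem:master} applies to $\widehat w_t$. On $E^{(t)}$, the resulting policy is $\pi^{t+1}$. Since $\Psi\ge0$,
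\[
I_{t+1}\Psi(\pi^{t+1})\le I_t\bigl(\Psi(\pi^t)-\Delta(\pi^t)+\E_{\nu^\star}[e_t]+2\cc\eta\|e_t\|_{\pi^t}^2+8\cc\zeta\bigr).
\]
By part (ii), the conditional mean of $\E_{\nu^\star}[e_t]$ given the past is at most $\omega+\E_{\nu^\star}[\psi^\top w^\circ-A^{\pi^t}]$. If $\ea>0$, the last expectation is at most $\sqrt{C_\star}\ea\le\varepsilon/8$ by Cauchy--Schwarz. If $\ea=0$, it vanishes because $\nu^{\pi^t}$ has full support.

Take expectations, apply part (iv), and sum over $t<T$. We have $\Psi(\pi^0)\le(1+\log|\mathcal A|)/\eta$, $\Pr(I_t=0)\le T\omega$, $\Delta\le1$, $\cc\eta\le1/4$ and $8\cc\zeta\le T\omega$. Therefore
\[
\frac1T\sum_{t<T}\E\Delta(\pi^t)\le\frac\varepsilon8+\frac{1+\log|\mathcal A|}{\eta T}+\frac{1200\,\cc\eta\,\ell dH}m+\frac32\ea^2+3T\omega\le\frac\varepsilon4,
\]
because each of the last four terms is at most $\varepsilon/32$. By Markov's inequality, a uniformly random iterate is $\varepsilon/2$-optimal with probability at least $1/2$. This holds from any starting state.

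\paragraph{Selection.} With probability at least $1-\delta/2$, one of the $R:=\lceil\log_2(2/\delta)\rceil$ kept policies is $\varepsilon/2$-optimal. Estimate the cost of each from $\lceil32\varepsilon^{-2}\log(4R/\delta)\rceil$ draws. Each draw has conditional bias at most $2^{-\ell}\le\varepsilon/8$. By the Azuma--Hoeffding inequality, all estimates are within $\varepsilon/4$ of the true costs with probability at least $1-\delta/2$. The selected policy is then $\varepsilon$-optimal.

The total number of transitions is $\widetilde O(TmH+H/\varepsilon^2)$. Substituting $\eta T=\widetilde O(1/\varepsilon)$ and $T=\widetilde O((\sqrt\kappa H+\cc)/\varepsilon)$ gives the stated bound. \qed

\subsection{Proof of Corollary~\ref{cor:last} (Last iterate)}
Let $e_t:=\psi^\top w_t-A^{\pi^t}$. In our notation, \cite[Lemma~3.7(i)]{AE} states the following. Suppose PMD starts from an interior policy and its step sizes grow by a factor of at least $\bar\chi/(\bar\chi-1)$ per iteration. If $|\E_{\nu^{\pi^{t+1}}}[e_t]|\le\bar A$ and $|\E_{\nu^\star}[e_t]|\le\bar B$ for $t<T$, then
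\[
\Delta(\pi^T)\le(1-1/\bar\chi)^T\Psi_0+\bar\chi\bar A+\bar B,
\]
where $\Psi_0$ is their initial Lyapunov value, which is finite under their hypotheses.

Take $T:=\lceil\bar\chi\log\max\{3,2\Psi_0/\varepsilon\}\rceil$, and call Lemma~\ref{lem:boost} with $\es:=\varepsilon/(4\Gamma)\ge2\ea$ and confidence $\delta/T$. With probability at least $1-\delta$, we have $\|e_t\|_{\pi^t}\le3\varepsilon/(8\Gamma)$ for all $t<T$. By Cauchy--Schwarz, we may then take $\bar\chi\bar A+\bar B\le3\varepsilon/8$, so $\Delta(\pi^T)\le\varepsilon$. Multiplying the cost of one call by $T$ gives the bound. \qed

\section{Proofs in the realizable setting}\label{ap:real}
\subsection{Proof of Lemma~\ref{lem:probe} (One probing iteration)}
We bound the probabilities of the failure events in the ideal model. By Fact~\ref{fact:couple}, this costs an additional $3Jn2^{-\ell}$.

\paragraph{Step 1: The pilot.} Let $e_0:=w_0-w^\circ$, so that $\|e_0\|_M^2\le H^2/n$. Then
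\[
\|e_0\|_{V_0}\le1/\sqrt n,\qquad\|\psi^\top e_0\|_\infty\le2\sqrt\kappa H/\sqrt n\le\tfrac12,\qquad\|\psi_x\|_{V_0^{-1}}^2\le B:=10\kappa H^2.
\]
In particular, $|A^\pi|\le3/2$ on $\mathcal U$. Each $\bar\psi_j(s)$ is either zero or $\psi_x$ for some $x\in\mathcal U$, so $|\bar\psi_j^\top w^\circ|\le3/2$.

Let $u_j$ be the mean of $\bar\psi_j$ under $d^{\pi'_j}$. By McDiarmid's inequality, an average of $n$ draws is within $(1+\sqrt{2\ell})\sqrt{B/n}\le\sqrt{4\ell B/n}$ of $u_j$ in $\|\cdot\|_{V_0^{-1}}$, except with probability $2^{-\ell}$. Thus, except with probability $2J2^{-\ell}$,
\begin{equation}\label{eq:u}
\|\tilde u_j-u_j\|_{V_0^{-1}}\le J^{-1/2}\quad\text{and}\quad\|\hat u_j-u_j\|_{V_0^{-1}}\le J^{-1/2}\qquad\text{for all }j.
\end{equation}

\paragraph{Step 2: The design covers the optimal policy.} Define
\[
W_j:=\E_{\nu^\star}\bigl[\one_{\mathcal U}\,\|\psi\|_{V_j^{-1}}\bigr],\qquad\Phi_j:=\E_{\nu^\star}\bigl[\one_{\mathcal U}\,(\psi^\top v_j)_+\bigr].
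\]
The function $\bar\psi_j(s)^\top v_j$ is contextual and nonnegative, and it is at least $(\psi_{s,a}^\top v_j)_+$ for every $(s,a)\in\mathcal U$. Applying~\eqref{eq:com} to the probe gives
\begin{equation}\label{eq:Phi}
\Phi_j\le\cc\,u_j^\top v_j\le\cc\,\|z_j\|_2\,\|u_j\|_{V_{j-1}^{-1}}.
\end{equation}

Given the past, $\psi_x^\top v_j$ is a centered Gaussian with standard deviation $\|\psi_x\|_{V_{j-1}^{-1}}$. Hence $\E\Phi_j\ge0.398\,W_{j-1}$, and Minkowski's inequality gives $\E\Phi_j^2\le W_{j-1}^2/2$. Call round $j$ \emph{lucky} if $\Phi_j\ge W_{j-1}/11$ and $\|z_j\|_2\le4\sqrt d$. By the Paley--Zygmund and Markov inequalities, its conditional probability of being lucky is at least
\[
\tfrac9{16}\cdot2\cdot0.398^2-\tfrac1{16}>\tfrac1{10}.
\]
By the Azuma--Hoeffding inequality, at least $J/20=10d\ell$ rounds are lucky, except with probability $\exp(-J/200)\le2^{-\ell}$.

A round with $\|\tilde u_j\|_{V_{j-1}^{-1}}>1$ more than doubles the determinant. Since $\det V_J/\det V_0\le(1+JB)^d\le2^{d\ell}$, there are at most $d\ell$ such rounds. Some lucky round therefore has $\|\tilde u_j\|_{V_{j-1}^{-1}}\le1$, and then $\|u_j\|_{V_{j-1}^{-1}}\le2$ by~\eqref{eq:u}. By~\eqref{eq:Phi},
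\begin{equation}\label{eq:W}
W_J\le W_{j-1}\le88\,\cc\sqrt d.
\end{equation}

\paragraph{Step 3: Pointwise confidence.} Condition on the design, and let $\xi_j:=y_j-\hat u_j^\top w^\circ$. It is an average of $n$ independent terms in $[-5/2,5/2]$, each of mean zero by~\eqref{eq:pdl}. The terms are also independent across $j$. The definitions of $w$ and $V$ give
\[
w-w^\circ=V^{-1}\Bigl(V_0e_0+\sum_j\tilde u_j\,(\tilde u_j-\hat u_j)^\top e_0+\sum_j\tilde u_j\,\xi_j\Bigr).
\]
Fix $x$, and note that $\sum_j(\psi_x^\top V^{-1}\tilde u_j)^2\le\|\psi_x\|_{V^{-1}}^2$. We bound the three contributions to $|\psi_x^\top(w-w^\circ)|$ in units of $\|\psi_x\|_{V^{-1}}$.
\begin{itemize}[itemsep=1pt]
\item The first is at most $\|e_0\|_{V_0}\le1/\sqrt n$, because $V\succeq V_0$.
\item The second is at most $2/\sqrt n$, by Cauchy--Schwarz and~\eqref{eq:u}.
\item The third is at most $4\sqrt{\ell/n}$, except with probability $2\exp(-32\ell/25)\le2\cdot2^{-\ell}$, by Hoeffding's inequality.
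\end{itemize}
There are at most $n_{\mathrm c}|\mathcal A|$ distinct vectors $\psi_x$. A union bound over them gives
\begin{equation}\label{eq:conf}
|\psi_x^\top w-A^\pi(x)|\le\beta\|\psi_x\|_{V^{-1}}\qquad\text{for all }x.
\end{equation}
The failure probabilities sum to at most $(3Jn+2J+1+2n_{\mathrm c}|\mathcal A|)2^{-\ell}$, which is within the stated bound.

\paragraph{Step 4: Improvement.} By Step 1 and~\eqref{eq:conf}, $\tilde A\ge A^\pi$ everywhere. Let $g(s):=(-\min_a\tilde A(s,a))_+$, which is contextual. By~\eqref{eq:pdl} and~\eqref{eq:com},
\[
\rho(\pi^+)-\rho(\pi)\le-\tfrac12\E_{d^{\pi^+}}[g]\le-\tfrac1{2\cc}\E_{d^\star}[g].
\]
We claim that, for every $x=(s,a)$,
\[
g(s)\ge\tfrac13(-A^\pi(x))_+-2\beta\,\one_{\mathcal U}(x)\|\psi_x\|_{V^{-1}}.
\]
If $A^\pi(x)\ge0$, this is trivial. If $x\in\mathcal U$, it follows from~\eqref{eq:conf}. In the remaining case, $y:=\psi_x^\top w_0<-1$, so $\tilde A(x)=y+\frac12\le\frac13(y-\frac12)\le\frac13A^\pi(x)$.

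Averaging the claim over $\nu^\star$ and using~\eqref{eq:pdl} and~\eqref{eq:W} gives $\E_{d^\star}[g]\ge\Delta(\pi)/3-176\beta\cc\sqrt d$. The lemma follows, since $88\beta\sqrt d=528\sqrt{d\ell/n}$. \qed

\subsection{Proof of Theorem~\ref{thm:probe} (Linear mixing dependence)}\label{ap:probe}
Set
\[
n:=\bigl\lceil40\ell J\kappa H^2+(6400\,\cc/\varepsilon)^2d\ell\bigr\rceil,
\]
and run each pilot at confidence $\delta/(2T)$. Let $\ell\ge6$ be the least integer that meets the condition of Lemma~\ref{lem:boost} for these pilots and satisfies $8T(Jn+n_{\mathrm c}|\mathcal A|)2^{-\ell}\le\delta$. This $\ell$ is logarithmic, and $n\le2^\ell$.

By a union bound, the recursion of Lemma~\ref{lem:probe} holds in all $T$ iterations with probability at least $1-\delta$. In that case,
\[
\Delta(\pi^T)\le\exp(-T/(6\cc))+3168\,\cc\sqrt{d\ell/n}\le\varepsilon.
\]
Each pilot costs $\widetilde O(\kappa\tm^2+d\,\tm n)$ transitions, and the draws of each iteration cost $O(JnH)$. The total is $\widetilde O(\cc\,d\,\tm n)$, as claimed. \qed

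\subsection{Proof of Theorem~\ref{thm:lower} (Lower bound for policy optimization)}
As in~\cite{AE}, we use a reset to enforce mixing and conclude with Assouad's method~\cite{Yu}. In our instances, $n$ decisions jointly affect a single delayed binary outcome.

\paragraph{Construction.} Let
\[
n:=\min\{\tau,\lfloor(d-3)/2\rfloor\},\qquad q:=\lfloor(d-3)/n\rfloor-1\ge1,\qquad K:=nq.
\]
Then $K+n+3\le d$, $K\ge(d-3)/3$ and $n\ge\min\{\tau,d/6\}$. Put $p:=1/\tau$, $\gamma:=1-p$ and $\alpha:=384\varepsilon\le1/4$. Note that $\gamma\ge1/2$ and $\gamma^n\ge1/4$.

Split $\{1,\dots,K\}$ into groups $I_1,\dots,I_n$ of size $q$. Let $\mathcal Z_k$ be the set of $z\in\{-1,0,1\}^K$ with exactly one nonzero entry in each of $I_1,\dots,I_k$ and no other nonzero entry. The actions are $\pm1$, and the instances are indexed by $\theta\in\{\pm1\}^K$. The states and a base kernel $P^0$ are as follows.
\begin{itemize}[leftmargin=*]
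\item \emph{Decision states} $(k,z,i)$, with $1\le k\le n$, $z\in\mathcal Z_{k-1}$ and $i\in I_k$, have cost $1/2$. Action $a$ sets $z_i$ to $a$ with probability $3/4$ and to $-a$ otherwise. If $k<n$, the chain moves to layer $k+1$ with a uniform index in $I_{k+1}$. If $k=n$, it moves to the waiting state given by the completed $z$.
\item \emph{Waiting states} $z\in\mathcal Z_n$ have cost $1/2$. The chain stays in place with probability $\gamma$. Otherwise it moves to $\mathsf{good}$ with probability $\frac12+\alpha\theta^\top z/n$ and to $\mathsf{bad}$ with the remaining probability.
\item The states $\mathsf{good}$ and $\mathsf{bad}$ are absorbing and have costs $0$ and $1$.
\end{itemize}
The kernel of the MDP is $P(\cdot\mid x):=\gamma P^0(\cdot\mid x)+p\mu_0$, where $\mu_0$ is uniform on the first layer.

There are $n+3$ \emph{stages}: the $n$ layers, waiting, $\mathsf{good}$ and $\mathsf{bad}$. The feature vector is $\phi=(\phi',\phi'')$, where $\phi''$ is the indicator vector of the stage. The part $\phi'\in\mathbb R^K$ equals $\gamma^{n+1-k}(z+\frac a2\mathbf e_i)$ at decision states, $z$ at waiting states, and $0$ elsewhere. Here $\mathbf e_i$ is the $i$-th basis vector. Thus $\|\phi'\|_2\le\sqrt n$, and neither the features nor the costs depend on $\theta$.

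\paragraph{Step 1: Mixing and mismatch.} Under any policy, every state is reachable from $\mu_0$, and the reset gives self-loops in the first layer. So Assumption~\ref{as:erg} holds. The reset also contracts total variation by $\gamma$ per step, which gives $\tm\le\lceil\tau\log4\rceil\le2\tau$.

The stationary law is $d^\pi=p\sum_{j\ge0}\gamma^j\mu_0(P^0_\pi)^j$. The decision states with a given index $i\in I_k$ form one context, of mass $p\gamma^{k-1}/q$ under every policy. The other states form one more context. Hence $\cc=1$ and $n_{\mathrm c}=K+1\le d$.

The waiting stage has mass $\gamma^n/(1+\gamma)\ge1/8$. Each of $\mathsf{good}$ and $\mathsf{bad}$ has mass at least $\gamma^{n+1}/(4(1+\gamma))\ge1/48$. So every stage has mass at least $p/24$.

\paragraph{Step 2: Realizability.} Let $\mathcal V^\pi:=(I-\gamma P^0_\pi)^{-1}(c-\frac12)$. Then $c+P_\pi\mathcal V^\pi=\mathcal V^\pi+\frac12+p\mu_0\mathcal V^\pi$. By uniqueness in the Poisson equation, $\rho(\pi)=\frac12+p\mu_0\mathcal V^\pi$, and $Q^\pi$ equals $c-\frac12+\gamma P^0\mathcal V^\pi$ up to an additive constant.

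The values of $\mathsf{good}$ and $\mathsf{bad}$ are $-1/(2p)$ and $1/(2p)$. At a waiting state, $\mathcal V^\pi(z)=\gamma^2\mathcal V^\pi(z)-\gamma\alpha\theta^\top z/n$. Hence
\[
\mathcal V^\pi(z)=-\lambda\,\theta^\top z,\qquad\lambda:=\frac{\gamma\alpha}{np(1+\gamma)}.
\]
At a decision state, up to the same constant,
\[
Q^\pi((k,z,i),a)=-\lambda\gamma^{n+1-k}\bigl(\theta^\top z+\tfrac12\theta_ia+b\bigr),
\]
where $b$ is the expected contribution of layers $k+1,\dots,n$ to the final value of $\theta^\top z$. For a contextual policy, the layers are independent and $b$ depends only on $k$. Thus $Q^\pi$ is $-\lambda\theta^\top\phi'$ plus a function of the stage, which is linear in $\phi$.

\paragraph{Step 3: Leverage.} Let $\pi$ be contextual and $v=(v',v'')$. Conditionally on the waiting stage, the $n$ groups of $z$ are independent. In each group the index is uniform, and the sign has variance at least $3/4$ given the index. Hence $\|v\|_\Sigma^2\ge\frac18\cdot\frac3{4q}\|v'\|_2^2$, and so $\|v'\|_2^2\le11q\|v\|_\Sigma^2$.

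By Step 1, the mean of $v^\top\phi$ within any stage is at most $\sqrt{24\tau}\,\|v\|_\Sigma$ in absolute value. Two values of $v^\top\phi$ in the same stage differ by at most $2\sqrt n\|v'\|_2\le\sqrt{44K}\,\|v\|_\Sigma$. Therefore
\[
(v^\top\phi_x)^2\le88(d+\tau)\|v\|_\Sigma^2\qquad\text{for all }x.
\]
The same bounds show that $\|v\|_\Sigma=0$ forces $v'=0$ and then $v''=0$. So Assumption~\ref{as:lev} holds with $\kappa=88(d+\tau)$, and every instance belongs to $\mathcal M(d,\tau)$.

\paragraph{Step 4: Decoding.} For any stationary policy $\pi$, let $\bar a_i\in[-1,1]$ be its expected action at index $i$, given that $i$ is drawn, when $P^0$ is started from $\mu_0$. This quantity does not depend on $\theta$. The completed vector $z$ has $\E z_i=\bar a_i/(2q)$, so Step 2 gives
\[
\rho(\pi)=\frac12-\frac{p\lambda\gamma^n}{2q}\sum_i\theta_i\bar a_i.
\]
Playing $\theta_i$ at index $i$ is therefore optimal, and
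\[
\Delta(\pi)=\frac{\gamma^{n+1}\alpha}{2(1+\gamma)K}\sum_i(1-\theta_i\bar a_i)\ge\frac{16\varepsilon}K\,\#\{i:\widehat\theta_i\ne\theta_i\},
\]
where $\widehat\theta_i$ is the sign of $\bar a_i$, taken to be $+1$ at zero. An $\varepsilon$-optimal policy thus decodes at most $K/16$ bits incorrectly. An algorithm that succeeds with probability $2/3$ makes at most $\frac23\cdot\frac K{16}+\frac K3=\frac{3K}8$ errors in expectation.

\paragraph{Step 5: Assouad assembly.} Let $\mathbb P_\theta$ be the law of the transcript of $N$ queries, and let $\theta^{(i)}$ be $\theta$ with bit $i$ flipped. Only transitions from waiting states depend on $\theta$. Such a transition reveals an outcome with probability at most $p$. The outcome is Bernoulli with parameter in $[1/4,3/4]$, and flipping bit $i$ moves that parameter by $2\alpha|z_i|/n$.

We bound the KL divergence by the chi-square divergence and use $\|z\|_2^2=n$. The divergences of one query, summed over $i$, are at most
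\[
p\cdot\frac{16}3\sum_i\frac{4\alpha^2z_i^2}{n^2}=\frac{64\alpha^2}{3n\tau}.
\]
By the chain rule, $\sum_i\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(i)}})\le64N\alpha^2/(3n\tau)$ for every $\theta$.

The error probabilities for bit $i$ under $\theta$ and $\theta^{(i)}$ sum to at least $1-\|\mathbb P_\theta-\mathbb P_{\theta^{(i)}}\|_{\mathrm{TV}}$. Average over $\theta$, sum over $i$, and apply the Pinsker and Jensen inequalities. With Step 4, this gives
\[
\frac{3K}8\ge\frac K2\Bigl(1-\sqrt{\frac{32N\alpha^2}{3Kn\tau}}\Bigr).
\]
Hence $N\ge3Kn\tau/(512\alpha^2)=\Omega(d\,\tau\min\{d,\tau\}/\varepsilon^2)$. \qed

\medskip
For Remark~\ref{rem:lower}, take a waiting state with $\theta^\top z=n$. Each of its signs has probability $3/4$ under the optimal policy and $1/2$ under the uniform policy, so the ratio of its two stationary masses is $(3/2)^n$.

\end{document}
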